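\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}

\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\KT}{\mathrm{KT}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\dx}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Leb}{Leb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
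\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\textbf{One Forecaster, Four Criteria:\\[4pt]
Complete Separation and the Cost of Joint Admissibility}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Polson and Zantedeschi showed that four criteria of predictive inference
are pairwise non-nested: Blackwell admissibility, anytime-valid
admissibility, coverage admissibility, and Ces\`aro convergence to the
oracle risk.  Their witnesses combine four separately chosen procedures.
We require all four to come from one forecaster, which supplies the
predictions, the online strategy, the conformal scores, and the numerator
of a likelihood-ratio $e$-process.  For i.i.d.\ data on any finite
alphabet and any composite null in the open simplex, we show that all
sixteen patterns of membership occur.

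The criteria nevertheless conflict quantitatively, and we determine by
how much.  For a regular rate $\gamma_n$, a forecaster can satisfy all
four with average excess risk $O(\gamma_n)$ if and only if
$\sum_n\sqrt{\gamma_n}/n=\infty$.  Thus cumulative regret
$O(n/(\log n)^2)$ is attainable and $O(n/(\log n)^{2+\eps})$ is not.  The
conflict is between Blackwell and anytime-valid admissibility, each of
which alone permits logarithmic regret.
\end{abstract}

\section{Introduction}\label{sec:intro}

Consider forecasting a coin with the Krichevsky--Trofimov (KT) rule
$(S_n+\frac12)/(n+1)$ \citep{kt}.  The rule is admissible under log loss
at every sample size, and its cumulative regret grows like
$\frac12\log n$.  Used as a conformity score, it gives prediction sets that
no method valid under exchangeability can uniformly shrink.  It also gives
a sequential test of any hypothesis about the bias: divide the probability
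the rule assigned to the data by the maximized null likelihood.  As we
shall see, this $e$-process is inadmissible as soon as the null has two
points.  The defect can be repaired at almost no cost in regret if
admissibility of the individual forecasts is given up.  If that is to be
kept, the regret must rise from $\log n$ to about $n/(\log n)^2$.

The four properties in this example are those studied by \citet{pz}.  They
form the product space $\Sigma$ of systems $(\delta,E,\hat C,\sigma)$,
consisting of a predictor, an $e$-process, a prediction set, and an online
strategy.  Each coordinate has its own criterion, giving classes
$\fB,\fA,\fC,\fD\subseteq\Sigma$, and their separation theorems state that
no class contains another.  The proofs place a good procedure in one
coordinate and a bad one in another.  Because the coordinates can be
chosen freely, this method cannot show whether the criteria constrain one
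another, and the authors make no claim of incompatibility.

\paragraph{Motivation: one model behind every module.}
The modules of a predictive system are often computed from a single
probabilistic model.  Whether a guarantee transfers between modules is
then a question about that model.  We therefore restrict $\Sigma$ to the
systems induced by one forecaster.  We also compare each prediction set
with every set that is valid under exchangeability, where \citet{pz}
compare only the thresholds of one score.

The individual criteria are well studied.  \citet{brown81} gives a
complete class theorem for finite sample spaces, and \citet{hoff} shows
that the posterior predictive is the Bayes-optimal conformity score.  The
$e$-process above is sequential universal inference \citep{wrb}.
\citet{rrlk20} prove that admissible $e$-processes are martingales for a
point null and infima of martingales for a composite null.  Universal
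inference always has the latter form, so this necessary condition does not
decide its admissibility.  \citet{clerico} finds a minimal complete class
for nulls defined by conditional constraints, a different family from the
i.i.d.\ nulls considered here.  We know of no earlier result on the cost of
meeting the criteria together.

The paper has three main results.
\begin{enumerate}[label=\textup{(\arabic*)},leftmargin=*]
\item \emph{Complete separation by single forecasters.}  Every subset of
the four criteria is exactly the set satisfied by some forecaster
(Theorem~\ref{thm:sixteen}).  Pairwise non-nesting in $\Sigma$ follows,
with witnesses that have finite risk and no freely chosen coordinate.
\item \emph{An integral test for joint admissibility.}  Under a mild
regularity condition on $\gamma_n$, all four criteria are compatible with
regret $O(n\gamma_n)$ exactly when $\sum_n\sqrt{\gamma_n}/n$ diverges
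(Theorem~\ref{thm:test}).  The threshold does not depend on the alphabet,
the composite null, or the coverage level.
\item \emph{The source of the cost.}  The lower bound uses only Blackwell
and anytime-valid admissibility.  Without the first, the regret must
exceed that of KT by a diverging amount, but the divergence can be
arbitrarily slow (Theorem~\ref{thm:cheap}).
\end{enumerate}

\paragraph{Roadmap.}
Section~\ref{sec:objects} defines induced systems.
Section~\ref{sec:round} treats a single round and proves the rigidity
property of Bayes rules behind the lower bound.  Section~\ref{sec:mart}
relates anytime-valid admissibility to the motion of the empirical
frequencies under the forecaster's own law.  Sections~\ref{sec:compat}
and~\ref{sec:sep} prove the integral test and the separation theorem.
Section~\ref{sec:bern} sharpens the lower bound for a coin, and
Section~\ref{sec:disc} discusses the scope of the results.

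\section{Primitive Objects}\label{sec:objects}

Let $\cY=\{1,\dots,K\}$ with $K\ge2$.  Let $\Theta$ be the probability
simplex on $\cY$ and $\Theta^\circ$ its relative interior.  Under
$P_\theta$ the observations $X_1,X_2,\dots$ are i.i.d.\ with law $\theta$.
The \emph{type} of a word is its vector of letter counts.  We write $S_n$
for the type of $X^n=(X_1,\dots,X_n)$ and $\bar X_n=S_n/n$.  The unit
vectors of $\Rbb^K$ are $e_y$, the Euclidean norm is $|\cdot|$, and the
$\ell^1$ norm is $\|\cdot\|$.

Throughout, fix a level $\alpha\in(0,1)$ and a null
$\Theta_0\subseteq\Theta^\circ$ with at least two points.  An
\emph{$e$-process} is a nonnegative function $E$ on words such that
$E_n=E(X^n)$ satisfies $E_0=1$ and $\Ebb_\theta E_\tau\le1$ for all
$\theta\in\Theta_0$ and all bounded stopping times $\tau$.  Allowing
unbounded stopping times gives the same class \citep{rrlk20}.  By
continuity and de Finetti's theorem, the choice $\Theta_0=\Theta^\circ$
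gives the $e$-processes for the null of exchangeability.

\begin{definition}[Forecaster]
A \emph{forecaster} is a sequence $p=(p_n)_{n\ge0}$ of maps
$p_n:\cY^n\to\Theta^\circ$.  Its law $Q$ on $\cY^\infty$ is given by
$Q(X_{n+1}=y\mid X^n=x)=p_n(y\mid x)$.  Its excess log-loss risk and its
regret are
\[
 r_n(\theta)=\Ebb_\theta\KL\bigl(\theta\,\|\,p_n(X^n)\bigr),\qquad
 \Reg_n(\theta)=\sum_{i<n}r_i(\theta)
 =\Ebb_\theta\log\frac{P_\theta(X^n)}{Q(X^n)}.
\]
It is \emph{symmetric} if $p_n(x)$ depends only on the type of $x$.  For a
type $s$, we write $p_n(s)$ for the forecast at the sorted word of that
type.
\end{definition}

Requiring positive forecasts excludes only rules whose risk is infinite
throughout $\Theta^\circ$.  The KT forecaster
$p_n^{\KT}(y\mid s)=(s_y+\frac12)/(n+\frac K2)$ is the posterior
predictive of the $\mathrm{Dirichlet}(\frac12,\dots,\frac12)$ prior.  Its
regret is at most $\frac{K-1}2\log n+O(1)$ \citep{kt}.

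\begin{definition}[Induced system]\label{def:induced}
The system induced by $p$ has predictor $\delta_n=p_n(X^n)$, strategy
$\sigma_{n+1}=p_n(X^n)$, and $e$-process
\begin{equation}\label{eq:ui}
 E(x)=\inf_{\theta\in\Theta_0}\frac{Q(x)}{P_\theta(x)} .
\end{equation}
Its set $\hat C_n$ is the smoothed conformal set \citep{vgs} with
leave-one-out forecasts as scores.  For a type $t$ of size $n+1$ and a
letter $z$ with $t_z>0$, put $\chi_t(z)=p_n(z\mid t-e_z)$.  Then
$y\in\hat C_n$ if and only if, for $t=S_n+e_y$,
\[
 \sum_{z:\,\chi_t(z)<\chi_t(y)}t_z
 +U_n\sum_{z:\,\chi_t(z)=\chi_t(y)}t_z>\alpha(n+1),
\]
where $U_n$ is an independent uniform variable on $[0,1]$.
\end{definition}

\begin{definition}[The four classes]\label{def:classes}
For a forecaster $p$ we write
\begin{itemize}[leftmargin=*,nosep]
\item $p\in\fB$ if, for every $n\ge1$, no randomized rule with values in
$\Theta$ has excess risk at most $r_n(\theta)$ for all $\theta\in\Theta$
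and smaller for some $\theta$;
\item $p\in\fA$ if no $e$-process $E'\ne E$ satisfies $E'\ge E$;
\item $p\in\fC$ if, for every $n\ge1$, no valid randomized prediction set
has expected cardinality at most that of $\hat C_n$ under all $P_\theta$
and smaller under some $P_\theta$, where \emph{valid} means coverage at
least $1-\alpha$ under every exchangeable law of $X^{n+1}$;
\item $p\in\fD$ if $n^{-1}\sum_{i<n}\KL(\theta\,\|\,p_i(X^i))\to0$ in
$P_\theta$-probability for every $\theta\in\Theta$.
\end{itemize}
\end{definition}

These are the classes of \citet{pz}, restricted to induced systems.  In
their definition of coverage admissibility we have taken the declared laws
to be $\{P_\theta\}$ and the comparison class to be all valid sets.  Every
claim about $\fC$ below concerns symmetric forecasters, so the sorting
convention has no effect on the results.

\begin{remark}[The choice of $e$-process]\label{rem:choice}
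For a point null, \eqref{eq:ui} is the likelihood ratio used by
\citet{pz}.  It is then a martingale and is admissible for every
forecaster \citep{rrlk20}.  Separation of induced systems therefore
requires a composite null.  Suppose an $e$-process $E^*$ never reports
more evidence against $\Theta_0$ than the forecaster's likelihood ratio
reports against a member of $\Theta_0$; this is coherence in the sense of
\citet{gabriel}.  Then $E^*\le E$, so $E^*$ is admissible only if $E^*=E$
and $p\in\fA$.  Our lower bounds thus apply to every coherent extension of
the likelihood ratio.
\end{remark}

\section{Geometry of a Single Round}\label{sec:round}

We first record the forms of two known facts that we need.  We then show
that the risk of a Bayes rule at a few nearby parameters controls its
individual forecasts.

\subsection{Admissible forecasts and prediction sets}

For a prior $\Pi$ on $\Theta$ put
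$q(s)=\int\prod_y\vartheta_y^{s_y}\dx\Pi(\vartheta)$, and write
$q(x)=q(s)$ when the word $x$ has type $s$.  By a \emph{Bayes rule} we
mean
\[
 p_n(y\mid s)=q(s+e_y)/q(s)\quad\text{for a prior with }\Pi(\Theta^\circ)>0.
\]
The prior may depend on $n$.  When $s_2\ge1$, Cauchy--Schwarz gives
$q(s+e_1)^2\le q(s+e_2)\,q(s+2e_1-e_2)$.  Every Bayes rule therefore
satisfies
\begin{equation}\label{eq:mono}
 \frac{p_n(1\mid s)}{p_n(2\mid s)}\le
 \frac{p_n(1\mid s+e_1-e_2)}{p_n(2\mid s+e_1-e_2)} .
\end{equation}
The next lemma is a simple instance of finite-sample complete class theory
\citep{brown81}.

\begin{lemma}[Admissible rules]\label{lem:bayes}
Every Bayes rule is admissible at its round.  If $n\ge K-1$, every
admissible $p_n:\cY^n\to\Theta^\circ$ is a Bayes rule.
\end{lemma}

\begin{proof}
Log loss is strictly proper and $q(x)>0$ for all $x$.  A Bayes rule is
therefore the unique minimizer of the integrated risk, and so is
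admissible.

Conversely, for arrays $g(x,y)$ with $\sum_yg(x,y)=0$ for each $x$, define
the linear functional
$D_\theta(g)=\sum_{x,y}P_\theta(xy)g(x,y)/p_n(y\mid x)$.  The rule
$p_n+\eps g$ has excess risk $r_n(\theta)-\eps D_\theta(g)+O(\eps^2)$,
uniformly in $\theta$.  If zero were outside the convex hull of the
compact set $\{D_\theta:\theta\in\Theta\}$, separation would give $g$ with
$\min_\theta D_\theta(g)>0$, and $p_n$ would be dominated.  Hence
$\int D_\theta\dx\Pi(\theta)=0$ for some finitely supported $\Pi$.  This
says that $q(xy)/p_n(y\mid x)$ does not depend on $y$, so
$q(xy)=q(x)p_n(y\mid x)$.

Choose an atom of $\Pi$ whose support $A\subseteq\cY$ is maximal under
inclusion.  If $A\ne\cY$, take a word $x$ of length $n$ using exactly the
letters of $A$, and take $y\notin A$.  Then $q(x)>0=q(xy)$, contradicting
$p_n(y\mid x)>0$.  So $\Pi(\Theta^\circ)>0$.
\end{proof}

For a randomized prediction set, let $\phi(s,y)$ be the probability that
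it includes $y$, averaged over the words of type $s$.  Exchangeable laws
are the mixtures of uniform laws on type classes.  The set is therefore
valid if and only if
\begin{equation}\label{eq:valid}
 \sum_{y:\,t_y>0}t_y\,\phi(t-e_y,y)\ge(1-\alpha)(n+1)
 \quad\text{for every type $t$ of size $n+1$.}
\end{equation}
Its expected size is $\sum_{s,y}P_\theta(S_n=s)\phi(s,y)$.  The following
argument is that of \citet{hoff}.

\begin{lemma}[Admissible sets]\label{lem:cover}
Let $p_n$ be a Bayes rule.  Suppose that its prior has full support, or
that each score $\chi_t$ takes distinct values at distinct letters.  Then
$\hat C_n$ satisfies the condition defining $\fC$ at round $n$.
\end{lemma}

\begin{proof}
With $P_\Pi=\int P_\theta\dx\Pi$, the integrated expected size is
\[
 \sum_t\frac{P_\Pi(S_{n+1}=t)}{n+1}
 \sum_{y:\,t_y>0}\frac{t_y\,\phi(t-e_y,y)}{\chi_t(y)} .
\]
Each variable $\phi(s,y)$ occurs for exactly one $t$.  The inner sum is
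minimized subject to \eqref{eq:valid} by including letters in decreasing
order of score until equality holds, which is what $\hat C_n$ does.
Expected size is continuous in $\theta$, so under a prior of full support
a dominating set would have strictly smaller integrated size.  If instead
there are no ties, the minimizing $\phi$ is unique, and a dominating set
would be a second minimizer.
\end{proof}

\subsection{Rigidity of Bayes rules}

\paragraph{Intuition for Lemma~\ref{lem:rigid}.}
An arbitrary rule can be far from $s/n$ at one type $s$ and still have
small risk near $s/n$, because a single type has small probability.  A
Bayes rule cannot.  Its log forecasts are increments of a convex function,
and the gradient of a convex function at a point is bounded by its
gradients at surrounding points.

Let $V=\{e_y-e_z:y\ne z\}$.

\begin{lemma}[Rigidity]\label{lem:rigid}
For each $m>0$ there is $C_*=C_*(K,m)$ with the following property.  Let
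$p_n$ be a Bayes rule, let $\theta\in\Theta$ have all coordinates at least
$m$, and let $4\sqrt{K/n}\le h\le m/4$.  Then every type $s$ of size $n$
with $\|s/n-\theta\|\le h/4$ satisfies
\[
 \|p_n(s)-\theta\|\le C_*\beta,\qquad
 \beta:=h+\sum_{v\in V}\sqrt{r_n(\theta+hv)} .
\]
\end{lemma}

\begin{proof}
Constants $C$ depend only on $K$ and $m$ and may change from line to line.
The left side is at most $2$, so we may assume that $\beta$ is smaller
than any given positive constant of this kind.  Note that
$nh\ge16K/h\ge8$.  On $(0,\infty)^K$ define
\[
 \psi(u)=\log\int_{\Theta^\circ}\prod_y(\vartheta_y/\theta_y)^{u_y}
 \dx\Pi(\vartheta).
\]
This is a finite log-Laplace transform, hence convex and smooth.  If
$w=e_y-e_z$ and both $u$ and $u+w$ are types of size $n$ with positive
coordinates, then $u+e_y=(u+w)+e_z$ gives
\begin{equation}\label{eq:incr}
 \psi(u+w)-\psi(u)=\log\frac{p_n(y\mid u)}{\theta_y}
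 -\log\frac{p_n(z\mid u+w)}{\theta_z}.
\end{equation}
Put $\osc(g)=\max_{w\in V}g\cdot w=\max_yg_y-\min_yg_y$.  If the
coordinates of $\xi$ sum to zero, then
$|g\cdot\xi|\le\frac12\osc(g)\|\xi\|$.

\smallskip\noindent\emph{Step 1: surrounding points.}
Fix $v\in V$.  Let $\theta^v=\theta+hv$ and $\pi(u)=P_{\theta^v}(S_n=u)$,
and let $T$ be the set of types with $\|u/n-\theta^v\|\le h/2$.  Since
$\Ebb_{\theta^v}\|\bar X_n-\theta^v\|\le\sqrt{K/n}\le h/4$, Markov's
inequality gives $\pi(T)\ge\frac12$.  Each $u\in T$ has all coordinates at
least $nm/2\ge2$, so for $w=e_y-e_z$,
\[
 \frac{\pi(u)}{\pi(u+w)}=\frac{(u_y+1)\,\theta^v_z}{u_z\,\theta^v_y}\le C.
\]
Together with Pinsker's inequality, this gives
\[
 \sum_{u\in T}\pi(u)\sum_{w\in V\cup\{0\}}\|p_n(u+w)-\theta^v\|
 \le C\,\Ebb_{\theta^v}\|p_n(S_n)-\theta^v\|\le C\sqrt{r_n(\theta^v)} .
\]
Hence some $u^v\in T$ satisfies $\|p_n(u^v+w)-\theta\|\le C\beta$ for all
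$w\in V\cup\{0\}$.  Since $\beta$ is small, convexity and \eqref{eq:incr}
give $\nabla\psi(u^v)\cdot w\le\psi(u^v+w)-\psi(u^v)\le C\beta$ for
$w\in V$.  That is, $\osc(\nabla\psi(u^v))\le C\beta$.

\smallskip\noindent\emph{Step 2: inner points.}
Let $u$ be a real vector with $\sum_yu_y=n$ and $\|u/n-\theta\|\le h/2$.
Put $g=\nabla\psi(u)$ and choose $v\in V$ with $g\cdot v=\osc(g)$.  The
vector $\xi=(u^v-u)/n$ has coordinate sum zero, $\|\xi-hv\|\le h$, and
$\|\xi\|\le3h$.  Monotonicity of $\nabla\psi$ gives
\[
 \tfrac h2\osc(g)\le g\cdot\xi\le\nabla\psi(u^v)\cdot\xi
 \le\tfrac{3h}2\osc(\nabla\psi(u^v)).
\]
Thus $\osc(\nabla\psi(u))\le C\beta$.

\smallskip\noindent\emph{Step 3: the forecast at $s$.}
Since $2/n\le h/4$, Step~2 applies along the segment from $s$ to $s+w$ for
each $w\in V$.  So $\psi(s+w)-\psi(s)\le C\beta$.  In terms of the
posterior given $s$, this reads
$\Ebb[\vartheta_y/\vartheta_z\mid s]\le e^{C\beta}\theta_y/\theta_z$, which
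also holds for $y=z$.  Summing over $y$ gives
$\Ebb[1/\vartheta_z\mid s]\le e^{C\beta}/\theta_z$.  By Jensen's
inequality, $p_n(z\mid s)\ge e^{-C\beta}\theta_z$ for every $z$.  Finally,
$\|p_n(s)-\theta\|=2\sum_z(\theta_z-p_n(z\mid s))_+\le2C\beta$.
\end{proof}

\section{Martingale Layer}\label{sec:mart}

Membership in $\fA$ depends on how the data would behave if they were
drawn from the forecaster's own law.  For $\theta\in\Theta_0$ let
$\rho_\theta(x)=P_\theta(x)/\sup_{\theta'\in\Theta_0}P_{\theta'}(x)\le1$.
A change of measure gives, for bounded $\tau$,
\begin{equation}\label{eq:change}
 \Ebb_\theta E_\tau=\Ebb_Q\,\rho_\theta(X^\tau).
\end{equation}
The validity constraint at $\theta$ is thus nearly tight when one can wait,
under $Q$, until $\theta$ nearly maximizes the likelihood.  This
optimal-stopping view of admissibility follows \citet{rrlk20}.  The
resulting link with recurrence is analogous to that of \citet{brown71} in
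estimation.

\subsection{Return and escape}

\begin{definition}[Return]
A forecaster \emph{returns to} $a\in\Theta^\circ$ if
$\liminf_n|S_n-na|/\sqrt n=0$ holds $Q$-almost surely.
\end{definition}

The constant forecaster $p_n\equiv a$ returns to $a$.  Indeed, under $P_a$
the lower limit is almost surely constant by Kolmogorov's zero--one law.
For each $\eps>0$ it is at most $\eps$ with positive probability, by the
central limit theorem and Fatou's lemma.

\begin{lemma}[Return implies admissibility]\label{lem:return}
If $p$ returns to every point of a dense subset of $\Theta_0$, then
$p\in\fA$.
\end{lemma}

\begin{proof}
Let $a$ be such a point.  Since
\[
 -\log\rho_a(X^n)\le n\KL(\bar X_n\,\|\,a)\le\frac{|S_n-na|^2}{n\min_ya_y},
\]
we have $\limsup_n\rho_a(X^n)=1$, $Q$-almost surely.  Let $E'\ge E$ be an
$e$-process, let $x$ be a word of length $n$, and let $\eps\in(0,1)$.  Put
$\tau=n$ on $\{X^n=x\}$.  Elsewhere let $\tau$ be the first $i\ge n$ with
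$\rho_a(X^i)\ge1-\eps$.  For $T\ge n$,
\[
 1\ge\Ebb_aE'_{\tau\wedge T}\ge
 P_a(x)E'(x)+(1-\eps)\,Q(X^n\ne x,\ \tau\le T).
\]
Letting $T\to\infty$ and then $\eps\to0$ gives $E'(x)\le Q(x)/P_a(x)$.
Taking the infimum over the dense subset gives $E'(x)\le E(x)$.
\end{proof}

For the rest of the paper, fix distinct $\theta^-,\theta^+\in\Theta_0$ and
put
\[
 \ell_y=\log(\theta^+_y/\theta^-_y),\qquad
 \cN=\{\theta\in\Theta:\theta\cdot\ell=0\}.
\]
Since $\theta^+\cdot\ell=\KL(\theta^+\|\theta^-)>0$, the set $\cN$ is a
proper hyperplane section of $\Theta$.  It is closed, convex, nowhere
dense, and Lebesgue null.

\begin{lemma}[Escape implies inadmissibility]\label{lem:escape}
If $Q(\liminf_n|\bar X_n\cdot\ell|>0)>0$, then $p\notin\fA$.
\end{lemma}

\begin{proof}
The increments of $\bar X_n$ tend to zero, so on the stated event the sign
of $\bar X_n\cdot\ell$ is eventually constant.  After exchanging
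$\theta^-$ and $\theta^+$ if necessary, there are $\eta>0$ and a word
$x_0$ of length $n_0\ge(\log2)/\eta$ such that
\[
 G=\{X^{n_0}=x_0,\ \bar X_i\cdot\ell\ge2\eta\text{ for all }i\ge n_0\}
\]
has $Q(G)>0$.  Let
$W=\{\theta:\theta_y\le e^\eta\theta^-_y\text{ for all }y\}$, a
neighborhood of $\theta^-$.  On $G$, for $\theta\in\Theta_0\cap W$ and
$i\ge n_0$,
\begin{equation}\label{eq:inW}
 \rho_\theta(X^i)\le e^{i\eta}\,\frac{P_{\theta^-}(X^i)}{P_{\theta^+}(X^i)}
 \le e^{-i\eta}\le\tfrac12 .
\end{equation}
Extend $x_0$ to a word $x$ of length $n$ with frequency vector $\bar x$.
If $n$ is large and $\bar x$ is close enough to $\theta^-$, Pinsker's
inequality gives, for all $\theta\in\Theta_0\setminus W$,
\begin{equation}\label{eq:outW}
 \rho_\theta(x)\le
 \exp\bigl\{n\KL(\bar x\,\|\,\theta^-)-n\KL(\bar x\,\|\,\theta)\bigr\}
 \le\tfrac12 .
\end{equation}

Obtain $E'$ from $E$ by adding $\eps=\frac12\min\{Q(G),Q(x)\}$ at the
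single word $x$.  Let $\tau$ be a bounded stopping time and
$\theta\in\Theta_0$.  If $\tau$ does not stop at $x$, then
$E'_\tau=E_\tau$.  If it does, it stops at no proper prefix of $x_0$, so
$\tau\ge n_0$ on $G$.  Then \eqref{eq:change}, with \eqref{eq:inW} or
\eqref{eq:outW}, gives $\Ebb_\theta E_\tau\le1-\eps$.  In both cases
$\Ebb_\theta E'_\tau\le1$, so $E'$ is an $e$-process dominating $E$.
\end{proof}

To obtain return to many points, we pursue them one at a time.  Fix a
sequence $a^1,a^2,\dots$ that lists a countable dense subset of
$\Theta_0$, each point infinitely often.

\begin{lemma}[Scheduling]\label{lem:schedule}
For each $j$, let $p^j$ be a forecaster that returns to $a^j$.  There are
integers $T_j(N)>N$, for $j,N\ge1$, with the following property.  If
$N_{j+1}\ge T_j(N_j)$ for all $j$, and
\[
 p_n=p^j_n\quad\text{whenever }N_j\le n<T_j(N_j),
\]
then $p$ returns to every $a^j$, whatever it does in the other rounds.  In
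particular $p\in\fA$.
\end{lemma}

\begin{proof}
There are finitely many words of length $N$, and each has positive
probability under the law of $p^j$.  We can therefore choose $T_j(N)$ so
that, conditionally on any of them, $|S_n-na^j|\le\sqrt n/j$ for some
$n\in[N,T_j(N)]$ with probability at least $1-2^{-j}$.  For $N=N_j$ these
conditional probabilities are the same under the law of $p$.  Apply the
Borel--Cantelli lemma and Lemma~\ref{lem:return}.
\end{proof}

We call the rounds outside the intervals $[N_j,T_j(N_j))$ \emph{free}.

\subsection{Anytime-valid admissibility alone}

Part~(i) below uses a mixture over switching times, as in \citet{switch}.
Part~(ii) uses the kind of likelihood-ratio argument that rules out
superefficient coding \citep{bh}.

\begin{theorem}[Cost without Blackwell admissibility]\label{thm:cheap}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item Let $g_n\ge0$ tend to infinity.  There is $p\in\fA$ with
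$Q(x)\ge e^{-g_n}Q^{\KT}(x)$ for all $n$ and $x\in\cY^n$.  Hence
$\Reg_n\le\Reg_n^{\KT}+g_n$ on $\Theta$, and $p\in\fD$ if $g_n=o(n)$.
\item Every $p\in\fA$ satisfies
$\Reg_n(\theta)-\Reg_n^{\KT}(\theta)\to\infty$ for Lebesgue-almost every
$\theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(i)} Choose $n_1<n_2<\cdots$ with $g_n\ge k\log2$ for $n>n_k$.
Apply Lemma~\ref{lem:schedule} with constant forecasters $p^j\equiv a^j$
and $N_1\ge n_k$.  This gives a forecaster that agrees with KT before
round $n_k$ and returns to every $a^j$; call its law $Q_k$.  The forecaster
with law $Q=\sum_{k\ge1}2^{-k}Q_k$ also returns to every $a^j$, so it lies
in $\fA$.  On words of length at most $n_1$ we have $Q=Q^{\KT}$.  On words
of length $n\in(n_k,n_{k+1}]$ we have
$Q\ge2^{-k}Q^{\KT}\ge e^{-g_n}Q^{\KT}$.

\emph{(ii)} The event that $\bar X_n$ converges to a point outside $\cN$
has $Q^{\KT}$-probability one.  By Lemma~\ref{lem:escape} it has
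$Q$-probability zero.  The laws are singular, so the $Q^{\KT}$-martingale
$L_n=Q(X^n)/Q^{\KT}(X^n)$ tends to zero almost surely.  Ville's inequality
gives $\Ebb_{Q^{\KT}}\log\sup_{n\ge0}L_n\le\int_0^\infty e^{-u}\dx u=1$.
The Dirichlet prior has a positive density.  So for almost every $\theta$,
we have $L_n\to0$ almost surely under $P_\theta$ and
$\Ebb_\theta\log\sup_nL_n<\infty$.  Fatou's lemma now gives
$\Reg_n(\theta)-\Reg_n^{\KT}(\theta)=-\Ebb_\theta\log L_n\to\infty$.
\end{proof}

The forecaster in (i) cannot be replaced by an ordinary Bayesian one.

\begin{corollary}[A single prior cannot meet both criteria]\label{cor:single}
If $p$ is the posterior predictive of one fixed prior on $\Theta$, then
$p\notin\fA\cap\fD$.
\end{corollary}

\begin{proof}
Under $Q$, the frequencies converge to a draw from the prior.  If
$p\in\fA$, Lemma~\ref{lem:escape} forces the prior to be carried by $\cN$.
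All forecasts then lie in $\cN$, and $\KL(\theta^+\|\,p_n)$ is bounded away
from zero.
\end{proof}

\section{Criterion Compatibility}\label{sec:compat}

By Corollary~\ref{cor:single}, a forecaster satisfying all four criteria
must change its prior over time.  We construct priors that pull the
frequencies slowly toward a target, and then show that no choice of priors
does so at an essentially smaller cost.

\subsection{Steering with Bayes rules}

Posterior means under Laplace priors shrink by a bounded amount
\citep{ps}.  We need a multinomial version of this fact, which we obtain
from the integration-by-parts identity of \citet{stein}.

Fix $a\in\Theta^\circ$ and $\lambda\ge1$.  On
$H=\{\zeta\in\Rbb^K:\sum_y\zeta_y=0\}$ define
\[
 \Lambda(\zeta)=\log\sum_ya_ye^{\zeta_y},\qquad
 \vartheta_y(\zeta)=a_ye^{\zeta_y-\Lambda(\zeta)} .
\]
Let $\Pi_{a,\lambda}$ be the law of $\vartheta(\zeta)$ when $\zeta$ has
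density proportional to $e^{-\lambda|\zeta|}$ on $H$.  The map $\vartheta$
is a homeomorphism from $H$ onto $\Theta^\circ$, so this prior has full
support.

\begin{lemma}[Bounded shrinkage]\label{lem:shrink}
Let $n\ge1$, $\kappa=e^{-2}\min_ya_y$, and $\eps=\kappa\lambda/(4n)$.  At
every type $s$, the Bayes rule of $\Pi_{a,\lambda}$ satisfies
\begin{align}
 |p_n(s)-s/n|&\le\lambda/n,\label{eq:bias}\\
 |p_n(s)-a|&\le\max\bigl\{|s/n-a|-\eps,\ 1/(n\eps)\bigr\},\label{eq:pull}\\
 \min_yp_n(y\mid s)&\ge c_K\,\kappa^{n+1},\label{eq:floor}
\end{align}
where $c_K>0$ depends only on $K$.
\end{lemma}

\begin{proof}
Put $f(\zeta)=\vartheta(\zeta)-a$, so $f(0)=0$.  The derivative of $f$ is
the covariance matrix $\mathrm{diag}(\vartheta)-\vartheta\vartheta^\top$.
On $H$ its eigenvalues lie in $[\min_y\vartheta_y,1]$ and its trace is at
most $1$.  For $|\zeta|\le1$ we have $\min_y\vartheta_y\ge\kappa$.
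Integrating along rays gives
$f\cdot\zeta/|\zeta|\ge\kappa\min\{|\zeta|,1\}$.  Also
$|f|\le2\min\{|\zeta|,1\}$, so
\begin{equation}\label{eq:angle}
 f\cdot\zeta/|\zeta|\ge\tfrac\kappa2|f|\qquad(\zeta\ne0).
\end{equation}

Write $\Ebb$ for posterior expectation.  The posterior density is
proportional to $\exp\{s\cdot\zeta-n\Lambda(\zeta)-\lambda|\zeta|\}$.  It
has exponential tails and a Lipschitz logarithm.  Hence, for every bounded
smooth $g:H\to H$ with bounded derivative,
\[
 \Ebb\bigl[g\cdot(s-n\vartheta-\lambda\zeta/|\zeta|)\bigr]=-\Ebb\dv g .
\]
Constant fields $g$ give $s-np_n(s)=\lambda\,\Ebb[\zeta/|\zeta|]$, which
proves \eqref{eq:bias}.  The field $g=f$ gives
\[
 n\,\Ebb|f|^2+\lambda\,\Ebb\bigl[f\cdot\zeta/|\zeta|\bigr]
 \le(s-na)\cdot\Ebb f+1 .
\]
Put $\mu=\Ebb|f|\ge|p_n(s)-a|$.  By \eqref{eq:angle} and Jensen's
inequality, $\mu\,(\mu+2\eps-|s/n-a|)\le1/n$.  If $\mu>|s/n-a|-\eps$, the
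second factor exceeds $\eps$, and so $\mu\le1/(n\eps)$.  This proves
\eqref{eq:pull}.

Finally, by scaling, the prior probability of $\{|\zeta|\le1\}$ is at
least its value $c_K$ at $\lambda=1$.  Thus
$p_n(y\mid s)\ge q(s+e_y)\ge c_K\kappa^{n+1}$.
\end{proof}

\begin{lemma}[Steering]\label{lem:steer}
Suppose $\gamma_1=1$, $\sqrt n\,\gamma_n$ is nondecreasing, and
$\sum_n\sqrt{\gamma_n}/n=\infty$.  For $n\ge1$ let $p_n$ be the Bayes rule
of $\Pi_{a,\lambda_n}$ with $\lambda_n=n\sqrt{\gamma_n}$, and let $p_0=a$.
Then $p$ returns to $a$.
\end{lemma}

\begin{proof}
Work under $Q$, and abbreviate $p_n(S_n)$ to $p_n$.  Put
$\eps_n=\kappa\sqrt{\gamma_n}/4$ and $b_n=1/(n\eps_n)$.  Then
$n^{1/4}\eps_n$ is nondecreasing and $b_n=O(n^{-3/4})$.  Define
\[
 M_n=S_n-\sum_{i<n}p_i,\qquad d_n=\Bigl|\frac1n\sum_{i<n}p_i-a\Bigr| .
\]
The martingale $M$ has bounded increments, so $|M_n|=o(n^{3/4})$ almost
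surely by Azuma's inequality and Borel--Cantelli.  Almost surely, for all
large $n$, we therefore have $|\bar X_n-a|\le d_n+\eps_n/2$ and
$b_n\le\eps_n/4$.  For such $n$, \eqref{eq:pull} gives
\[
 |p_n-a|\le\max\{d_n-\eps_n/2,\ b_n\},
 \qquad\text{and also}\qquad (n+1)d_{n+1}\le nd_n+|p_n-a| .
\]
If $d_n>\eps_n/2$, then $d_{n+1}\le d_n-\eps_n/(4(n+1))$.  This cannot hold
for all large $n$, because $\sum_n\eps_n/n=\infty$.  If $d_n\le\eps_n/2$,
then
\[
 d_{n+1}\le\frac{\eps_n}2\Bigl(1-\frac1{2(n+1)}\Bigr)
 \le\frac{\eps_n}2\Bigl(\frac n{n+1}\Bigr)^{1/4}\le\frac{\eps_{n+1}}2 .
\]
So eventually $d_n\le\eps_n/2$ and $|p_n-a|\le b_n$.  In particular,
$\sum_n|p_n-a|^2<\infty$ almost surely.

We now use the Kabanov--Liptser--Shiryaev criterion
\citep[Ch.~VII, \S6]{shiryaev}.  In this setting it states that
$Q\ll P_a$ if and only if
$\sum_n\sum_y(\sqrt{p_n(y\mid X^n)}-\sqrt{a_y})^2<\infty$ holds $Q$-almost
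surely.  The $n$th term is at most $|p_n-a|^2/\min_ya_y$, so $Q\ll P_a$.
The return event has probability one under $P_a$, hence also under $Q$.
\end{proof}

\subsection{The integral test}

\paragraph{Intuition for Theorem~\ref{thm:test}.}
By rigidity, a Bayes rule with excess risk $\gamma_n$ stays within about
$\sqrt{\gamma_n}$ of the current frequencies.  Under the forecaster's own
law, the frequencies then drift by about $\sqrt{\gamma_n}/n$ per round at
most.  If the total drift is finite, they can remain in a small ball
forever, and Lemma~\ref{lem:escape} applies.  If it is infinite, the
priors above can move them to each point of the null in turn.

\begin{theorem}[Integral test for joint admissibility]\label{thm:test}
Let $\gamma_n>0$ be nonincreasing and tend to zero.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item Suppose $\sum_n\sqrt{\gamma_n}/n=\infty$ and $\sqrt n\,\gamma_n$ is
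eventually nondecreasing.  Then some $p\in\fB\cap\fA\cap\fC\cap\fD$
satisfies $r_n(\theta)=O(\gamma_n)$ and $\Reg_n(\theta)=O(n\gamma_n)$,
uniformly on compact subsets of $\Theta^\circ$.
\item Suppose $\sum_n\sqrt{\gamma_n}/n<\infty$.  Then every
$p\in\fB\cap\fA$ satisfies
\[
 \limsup_{n\to\infty}\frac{\Reg_n(\theta)}{n\gamma_n}=\infty
\]
for all $\theta$ outside a meagre subset of $\Theta$, and in particular
on a dense subset of $\Theta^\circ$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(i) Construction.}
After changing finitely many terms and rescaling, we may assume that
$\gamma$ satisfies the hypotheses of Lemma~\ref{lem:steer}.  Let $p^j$ be
the forecaster of that lemma with target $a^j$.  Apply
Lemma~\ref{lem:schedule}, choosing the starting times recursively so that
\begin{equation}\label{eq:starts}
 N_j\ge1/\min_ya^j_y,\qquad N_{j+1}\ge4T_j(N_j).
\end{equation}
Use KT in the free rounds.  The resulting forecaster lies in $\fA$.  Each
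round uses a Bayes rule with a prior of full support, so $p\in\fB\cap\fC$
by Lemmas~\ref{lem:bayes} and~\ref{lem:cover}.

By \eqref{eq:bias}, \eqref{eq:floor}, \eqref{eq:starts}, and the formula
for KT, there is a constant $C$ such that, for all $n\ge1$,
\[
 |p_n(S_n)-\bar X_n|\le C\sqrt{\gamma_n},\qquad
 \max_y\log\frac1{p_n(y\mid S_n)}\le Cn^2 .
\]
For every $\theta\in\Theta$, the first bound gives $p_n(S_n)\to\theta$
almost surely under $P_\theta$.  Hence $\KL(\theta\,\|\,p_n(S_n))\to0$
almost surely, and $p\in\fD$.

Now let $\min_y\theta_y\ge m>0$ and let $n$ be so large that
$C\sqrt{\gamma_n}\le m/4$.  By Hoeffding's inequality, all coordinates of
$p_n(S_n)$ are at least $m/2$ outside an event of probability at most
$Ke^{-nm^2/8}$.  Bounding $\KL$ by the $\chi^2$ divergence off this event
gives
\[
 r_n(\theta)\le\frac2m\,\Ebb_\theta|p_n(S_n)-\theta|^2+CKn^2e^{-nm^2/8}
 =O(\gamma_n+1/n)=O(\gamma_n),
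\]
uniformly in such $\theta$.  The regret bound follows from
$\sum_{i=1}^n\gamma_i\le\gamma_n\sum_{i=1}^n\sqrt{n/i}\le2n\gamma_n$.

\medskip\noindent\emph{(ii) Lower bound.}
Let $p\in\fB$, and suppose that the set where
$\Reg_n(\theta)=O(n\gamma_n)$ is not meagre.  We show that $p\notin\fA$.
That set is the union of the closed sets
\[
 F_j=\{\theta:\Reg_n(\theta)\le jn\gamma_n\text{ for all }n\ge1\},
\]
so some $F_j$ has nonempty interior in $\Theta$.  Choose a closed $\ell^1$
ball $\cU\subset(F_j\cap\Theta^\circ)\setminus\cN$ in the affine hull of
$\Theta$, with center $\theta^*$ and radius $d>0$.  Let $m>0$ be a lower
bound for all coordinates on $\cU$.  The sequence
$\omega_n=\sqrt{j\gamma_n}+n^{-1/4}$ is decreasing and satisfies
\begin{equation}\label{eq:omega}
 \sum_n\omega_n/n<\infty,\qquad\Reg_n\le n\omega_n^2\ \text{ on }F_j .
\end{equation}

\smallskip\noindent\emph{Blocks.}
With $C_*$ from Lemma~\ref{lem:rigid}, fix $\eta\in(0,1)$ such that
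$C_*(\eta+K^2\sqrt{2\eta})\le\frac18$.  For $n_0\ge2/\eta$, define
$n_{k+1}=n_k+\lfloor\eta n_k\rfloor$ and $h_k=\omega_{n_k}$.  Then
$(1+\eta/2)n_k\le n_{k+1}\le2n_k$, and monotonicity of $\omega$ gives
\[
 \sum_{k\ge0}h_k\le\omega_{n_0}+\frac4\eta\sum_{n>n_0}\frac{\omega_n}n
 \longrightarrow0\qquad(n_0\to\infty).
\]
Take $n_0$ so large that
\[
 n_0^{1/4}\ge4\sqrt K,\qquad\sum_kh_k\le\frac{\min\{m,d\}}5,\qquad
 \sum_k\frac{64K}{\sqrt{n_k}}\le\frac12,
\]
and so that some word $x_0$ of length $n_0$ has frequency vector within
$\ell^1$ distance $d/2$ of $\theta^*$.  By Lemma~\ref{lem:bayes}, $p_i$ is
a Bayes rule for every $i\ge n_0$.  For $i\ge n_k$ we also have
$4\sqrt{K/i}\le h_k\le m/4$.

\smallskip\noindent\emph{Noise.}
Let $M_n=S_n-\sum_{i<n}p_i(X^i)$, a $Q$-martingale whose increments have
conditional mean squared Euclidean norm at most $1$.  Doob's inequality
gives
\[
 Q\Bigl(\max_{n_k\le n\le n_{k+1}}\|M_n-M_{n_k}\|>\frac{n_kh_k}8
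 \Bigm|X^{n_0}=x_0\Bigr)\le\frac{64K}{n_kh_k^2}\le\frac{64K}{\sqrt{n_k}} .
\]
Let $G$ be the event that $X^{n_0}=x_0$ and none of these deviations
occurs.  Then $Q(G)\ge Q(x_0)/2>0$.

\smallskip\noindent\emph{Drift.}
We claim that on $G$, for every $k$,
\begin{equation}\label{eq:trap}
 \|\bar X_n-\bar X_{n_k}\|\le h_k/4\qquad(n_k\le n\le n_{k+1}).
\end{equation}
Fix a path in $G$, assume the claim for the earlier blocks, and put
$\theta=\bar X_{n_k}$.  Then $\|\theta-\theta^*\|\le d/2+d/20$.  Since
$2h_k\le2d/5$, the points $\theta$ and $\theta+h_kv$, $v\in V$, all lie in
$\cU$.  By Cauchy--Schwarz and \eqref{eq:omega},
\[
 \sum_{i=n_k}^{n_{k+1}-1}\sqrt{r_i(\theta+h_kv)}
 \le\sqrt{\eta n_k\,\Reg_{n_{k+1}}(\theta+h_kv)}\le\sqrt{2\eta}\,n_kh_k .
\]
The bound \eqref{eq:trap} is trivial at $n=n_k$.  Suppose it holds at the
times $n_k,\dots,n-1$, where $n\le n_{k+1}$.  Lemma~\ref{lem:rigid}, which
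is a deterministic statement, applies at each of these times with $h=h_k$.
Therefore
\begin{align*}
 \|S_n-n\theta\|
 &\le\sum_{i=n_k}^{n-1}\|p_i(S_i)-\theta\|+\|M_n-M_{n_k}\|\\
 &\le C_*\bigl(\eta+K^2\sqrt{2\eta}\bigr)n_kh_k+\frac{n_kh_k}8
 \le\frac{nh_k}4 .
\end{align*}
This proves \eqref{eq:trap} by induction.

It follows that on $G$ we have $\bar X_n\in\cU$ for all $n\ge n_0$.  The
ball $\cU$ is compact and disjoint from $\cN$, so Lemma~\ref{lem:escape}
gives $p\notin\fA$.
\end{proof}

\paragraph{Interpretation.}
All four criteria can be met with regret
$O\bigl(n/((\log n)^2(\log\log n)^2)\bigr)$.  Increasing either exponent by
any positive amount makes this impossible.  In particular, no forecaster
in $\fB\cap\fA$ has regret $O(n^{1-\eps})$ throughout a nonempty open set
of parameters.

\section{Criterion Separation}\label{sec:sep}

\paragraph{Intuition for Theorem~\ref{thm:sixteen}.}
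Membership in $\fB$ and $\fC$ is decided round by round.  Our arguments for
$\fA$ and $\fD$ concern long-run behavior.  We first build four forecasters
in $\fB\cap\fC$ with the four possible long-run patterns.  We then alter
them on a set of rounds too sparse to change those patterns.

\begin{theorem}[Complete separation]\label{thm:sixteen}
For each of the sixteen subsets of $\{\fB,\fA,\fC,\fD\}$, there is a
symmetric forecaster that belongs to exactly the classes in that subset.
Any failure of $\fB$ or $\fC$ can be made to occur at infinitely many
rounds.
\end{theorem}

Fix $c\in\Theta^\circ\setminus\cN$ with distinct coordinates, and let
$u=(1/K,\dots,1/K)$.  For $n\ge\max\{4,K\}$, $z\in\{c,u\}$, and a small
$\eta\ge0$ that does not depend on $n$, define
\begin{equation}\label{eq:patch}
 p_n^{z,\eta}(s)=z+\eta\,(e_1-e_2)\,\mathbf 1\{s=2e_1+(n-2)e_2\}.
\end{equation}
Each witness combines one row of the left table with one row of the right
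table.

\begin{center}\small
\begin{tabular}[t]{@{}lcc@{}}
\toprule
Base forecaster & $\fA$ & $\fD$\\\midrule
(a) steering, KT in free rounds & yes & yes\\
(b) steering, $c$ in free rounds & yes & no\\
(c) KT & no & yes\\
(d) constant $c$ & no & no\\
\bottomrule
\end{tabular}
\qquad
\begin{tabular}[t]{@{}lcc@{}}
\toprule
Rule \eqref{eq:patch} & $\fB$ & $\fC$\\\midrule
$z=c$, $\eta=0$ & yes & yes\\
$z=u$, $\eta=0$ & yes & no\\
$z=c$, $\eta>0$ & no & yes\\
$z=u$, $\eta>0$ & no & no\\
\bottomrule
\end{tabular}
\end{center}

\begin{proof}
\emph{The right table.}
If $\eta=0$, the rule is Bayes for the point mass at $z$, so it is
admissible.  If $\eta>0$, it violates \eqref{eq:mono} at
$s=2e_1+(n-2)e_2$, so it is inadmissible by Lemma~\ref{lem:bayes}.

Let $z=c$.  For small $\eta$ the scores order the letters as $c$ does.  The
conformal set is then that of the constant rule $c$, which is admissible
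by Lemma~\ref{lem:cover}.

Let $z=u$.  For $t=ne_1+e_2$ and for $t=e_1+ne_2$, both scores equal $1/K$,
because $n\ge4$.  The four corresponding inclusion probabilities therefore
equal $1-\alpha\in(0,1)$.  For small $\eps>0$, increase
$\phi((n-1)e_1+e_2,1)$ and $\phi(e_1+(n-1)e_2,2)$ by $\eps/n$, and decrease
$\phi(ne_1,2)$ and $\phi(ne_2,1)$ by $\eps$.  The sums in \eqref{eq:valid}
are unchanged.  The expected size changes by
\[
 -\eps\,(\theta_1-\theta_2)(\theta_1^{n-1}-\theta_2^{n-1}),
\]
which is never positive and is negative when $\theta_1\ne\theta_2$.  So the
conformal set is dominated.

\smallskip\noindent\emph{The witnesses.}
Base (a) is the forecaster constructed in Theorem~\ref{thm:test}(i) for
$\gamma_n=(\log(n+1))^{-2}$.  Base (b) is the same with the constant
forecast $c$ in the free rounds.  All four bases lie in $\fB\cap\fC$ by
Lemmas~\ref{lem:bayes} and~\ref{lem:cover}.  Let $J$ be the set of powers
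of two that are at least $\max\{4,K\}$, keeping only free rounds in cases
(a) and (b).  By \eqref{eq:starts}, $J$ is infinite.  Replace $p_n$ by
$p_n^{z,\eta}$ for $n\in J$.  Membership of the new forecaster in $\fB$ and
$\fC$ is then given by the right table.  It remains to check the left
table for this forecaster.

\smallskip\noindent\emph{The class $\fD$.}
The set $J$ has density zero, and the rules \eqref{eq:patch} have uniformly
bounded loss.  Hence (a) and (c) remain in $\fD$.  In cases (b) and (d),
there are infinitely many $n$ for which at least half of the first $n$
rules are the constant $c$; for (b), take $n=N_j$ with $j$ large.  At these
times the average excess loss is at least $\frac12\KL(\theta\,\|\,c)$,
which is positive for $\theta\ne c$.  So $\fD$ fails.

\smallskip\noindent\emph{The class $\fA$.}
In cases (a) and (b), only free rounds were altered, so
Lemma~\ref{lem:schedule} gives membership.  In case (d), the martingale law
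of large numbers gives $\bar X_n\to c\notin\cN$ under $Q$, and
Lemma~\ref{lem:escape} applies.

In case (c), put $W_n=p_n^{\KT}(S_n)$.  The increment
\[
 W_{n+1}-W_n=\frac{e_{X_{n+1}}-W_n}{n+1+K/2}
\]
has norm at most $2/n$, and its conditional mean under $Q$ is zero for
$n\notin J$.  Both $\sum_{n\in J}1/n$ and $\sum_n1/n^2$ converge.  By
Doob's inequality, $\sup_{n\ge n_0}|W_n-W_{n_0}|$ tends to zero in
conditional probability as $n_0\to\infty$, uniformly in the first $n_0$
letters.  Start from a long word with frequencies close to $c$.  With
positive probability, $W_n$ then stays a fixed distance away from $\cN$.
Since $W_n-\bar X_n\to0$, Lemma~\ref{lem:escape} applies again.
\end{proof}

\begin{remark}[Relation to separation in $\Sigma$]
\citet{pz} require the relevant coordinates of a witness to differ from
trivial defaults.  All four do so here.  No witness is identically
uniform, each $\hat C_n$ has coverage exactly $1-\alpha<1$, and
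$E_1\not\equiv1$ because $\sum_y\sup_{\theta\in\Theta_0}\theta_y>1$.
Theorem~\ref{thm:sixteen} therefore gives their twelve non-inclusions for
every composite null considered here.  One of them is fragile: by
Lemma~\ref{lem:cover}, a Bayes rule can fail the coverage criterion only
through tied scores.
\end{remark}

\section{Bernoulli Laboratory}\label{sec:bern}

Let $K=2$, and identify $\theta$, $S_n$, $p_n$, and $M_n$ with their first
coordinates.  By \eqref{eq:mono}, a Bayes rule is nondecreasing in $S_n$.
This lets us prove the lower bound for almost every parameter as well as
for a topologically generic one.

\begin{proposition}[The cost at almost every bias]\label{prop:ae}
Let $K=2$, and let $\gamma_n>0$ be nonincreasing with
$\sum_n\sqrt{\gamma_n}/n<\infty$.  Every $p\in\fB\cap\fA$ satisfies
$\limsup_n\Reg_n(\theta)/(n\gamma_n)=\infty$ for Lebesgue-almost every
$\theta\in[0,1]$.
\end{proposition}

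\begin{proof}
If $s\ge n\theta+\sqrt n$, Chebyshev's inequality gives
$P_\theta(S_n\le s)\ge\frac34$.  Monotonicity and Pinsker's inequality then
give $r_n(\theta)\ge\frac32(\theta-p_n(s))_+^2$.  Thus
\begin{equation}\label{eq:oneside}
 s\ge n\theta+\sqrt n\quad\Longrightarrow\quad
 p_n(s)\ge\theta-\sqrt{r_n(\theta)} .
\end{equation}

Suppose the conclusion fails.  Then one of the sets $F_j$ in the proof of
Theorem~\ref{thm:test} has positive measure; define $\omega_n$ as there.
The set $\cN$ is a single point $\theta^\dagger$.  After exchanging the
letters if necessary, there is a compact
$F\subset F_j\cap(\theta^\dagger,1)$ of positive measure.  Put
$n_k=2^kn_0$ and $h_k=\omega_{n_k}$, with $n_0$ so large that
$4\sum_kh_k<\Leb(F)$ and $\sum_kn_k^{-1/2}<1$.  Let $z_0=\max F$.  For
$k\ge1$, let $z_k$ be the largest $z$ with
$\Leb(F\cap[z,1])=4\sum_{i<k}h_i$.  Then $z_k\in F$, because $F$ is closed,
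and $z_k-z_{k+1}\ge4h_k$.

By Doob's inequality, the event that $S_{n_0}=n_0$ and
$\max_{n_k\le n\le n_{k+1}}|M_n-M_{n_k}|\le n_kh_k$ for all $k$ has
positive $Q$-probability.  Work on this event, and suppose that
$S_{n_k}\ge n_kz_k$, as is true for $k=0$.  Induction on
$n\in[n_k,n_{k+1}]$, using \eqref{eq:oneside} at the earlier times and then
Cauchy--Schwarz with \eqref{eq:omega}, gives
\[
 S_n-nz_{k+1}\ge4n_kh_k-\sum_{i=n_k}^{n-1}\sqrt{r_i(z_{k+1})}-n_kh_k
 \ge(3-\sqrt2)\,n_kh_k\ge\sqrt n .
\]
In particular $S_{n_{k+1}}\ge n_{k+1}z_{k+1}$, so the argument continues in
the next block.  Hence $\bar X_n\ge\min F>\theta^\dagger$ for all
$n\ge n_0$.  By Lemma~\ref{lem:escape}, this contradicts $p\in\fA$.
\end{proof}

The table collects the resulting costs for a coin.  Here $g_n\ge0$ is any
sequence with $g_n\to\infty$ and $g_n=o(n)$.  Each bound in the last column
fails at almost every $\theta$, for every forecaster meeting the
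requirements.

\begin{center}\small
\begin{tabular}{@{}lll@{}}
\toprule
Required classes & Regret attainable on $(0,1)$ & Regret not attainable\\
\midrule
$\fB,\fC,\fD$ & $\Reg_n^{\KT}\le\frac12\log n+O(1)$ & \\[2pt]
$\fA,\fD$ & $\Reg_n^{\KT}+g_n$ & $\Reg_n^{\KT}+O(1)$\\[2pt]
$\fB,\fA$ (with or without $\fC,\fD$) & $O(n/(\log n)^2)$
 & $O(n/(\log n)^{2+\eps})$\\
\bottomrule
\end{tabular}
\end{center}

\section{Discussion}\label{sec:disc}

The four criteria remain logically independent when one forecaster must
answer to all of them, but meeting them together costs almost linear
regret.  The same cost is deducted from the evidence, since
\[
 \Ebb_\theta\log E_n^{\KT}-\Ebb_\theta\log E_n
 =\Reg_n(\theta)-\Reg_n^{\KT}(\theta).
\]
The jointly admissible forecasters constructed here are thus witnesses of
sharpness, and we do not propose them for use.  A designer who wants
logarithmic regret must accept a dominated forecast at some rounds, accept
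a dominated $e$-process, or give up the coherence condition of
Remark~\ref{rem:choice}.

The results concern i.i.d.\ data on a finite alphabet under log loss.  We
do not know whether the almost-everywhere conclusion of
Proposition~\ref{prop:ae} holds for $K\ge3$, where the frequencies can move
around a set of parameters instead of crossing it.  Another question is
whether the same integral test governs Gaussian and other exponential
families, in which the marginal likelihood has a similar convex structure.

\end{document}
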